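# GLOBAL MULTI-OBJECTIVE SIMULATION OPTIMIZATION WITH SMOOTH, RANDOMLY PERTURBED OBJECTIVES: LOWER BOUNDS AND THE OPTIMAL BUDGET EXPONENT

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $d$ objectives on a $q$-dimensional cube, $2\le d\le q$, are observed with sub-exponential error, and that we seek a finite set of decisions whose optimality gap, in the sense of Ondes and Hunter, is at most $\tau$ with high probability. Their algorithm for Lipschitz objectives uses about $\tau^{-(q+2)}$ simulation replications. We determine how far this exponent can be lowered when the objectives have known Hölder smoothness $\beta>2$ and the budget is averaged over a small random perturbation, consisting of a linear term in each objective and one shared quadratic term. With $D=\max\{d+1-\beta,\,d-2\}$, we (i) prove that every algorithm that is valid on the whole smoothness class needs, for some base problem, an expected budget of order $\tau^{-2-D/\beta}$, (ii) attain this budget up to two logarithmic factors, and (iii) prove that estimating the Pareto objective values is polynomially more expensive. The optimal exponent does not involve $q$. For two objectives, it equals the Monte Carlo exponent $2$ if and only if $\beta\ge3$. We count simulation replications only, not computing time.

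## 1 Introduction

In multi-objective simulation optimization (MOSO), one seeks the efficient decisions for several objectives that can only be estimated by simulation. Ondes and Hunter [2025] assess a returned set through an optimality gap that penalizes both the omission of good trade-offs and the inclusion of dominated decisions. Extending the single-objective analysis of Yakowitz et al. [2000], they show that equal sampling on a space-filling design achieves gap $\tau$ with about $\tau^{-(q+2)}$ replications for Lipschitz objectives in $q$ variables. They offer this rate as a baseline and suggest that further structure may improve it.

Smoothness is an obvious source of structure, but its effect on the worst case is limited. Under Hölder smoothness $\beta$, some problems still require $\tau^{-2-q/\beta}$ replications. The examples that show this have exact ties throughout a region, and a small change in the objectives destroys them. We therefore use smoothed analysis [Spielman and Teng, 2004]: an algorithm must deliver its guarantee on every problem in the class, but its budget is averaged over a small random perturbation of the least favorable problem.

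The efficient set of a typical smooth problem has dimension at most $d-1$, a picture that goes back to Smale [1973]. One might therefore expect the answer $\tau^{-2-(d-1)/\beta}$, which is the cost of estimating the objectives along a set of that dimension. The true cost is lower, because the gap of Ondes and Hunter depends only on the true images of the returned decisions. Along one nondegenerate piece of the efficient set, a constant estimation error is harmless, and an error in slope costs only its square. Precision $\tau$ is needed where separate pieces tie or where curvature nearly vanishes. Our task is to show that these places are rare for every base problem, and that no algorithm can avoid paying for them.

We make three contributions. All concern $\mathcal X=[-1,1]^q$, smoothness $\beta>2$ with a known norm bound, sub-exponential errors, a fixed failure probability $\alpha\le1/8$, and small $\tau$. The perturbation is $\Theta x+\kappa|x|^2 1_d$, with independent uniform coefficients of a fixed small size. Set

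$$D=\max\{d+1-\beta,\ d-2\}.$$

(i) *Lower bound.* For $2\le d\le q$, the smoothed budget of every valid algorithm is $\Omega(\tau^{-2-D/\beta})$ (Theorem 2). When $\beta\ge3$, this bound holds at every problem in an open set, so it cannot be avoided by excluding exceptional problems.

(ii) *Upper bound.* For all $d\ge2$ and $q\ge1$, a sequential algorithm has smoothed budget $O(\tau^{-2-D/\beta}\ln^2(1/\tau))$ (Theorem 1). We assume no convexity, curvature, or transversality, and efficient points may lie on the boundary.

(iii) *Decisions versus values.* For $2\le d\le q$, estimating the Pareto objective values to accuracy $\tau$ takes $\Omega(\tau^{-2-(d-1)/\beta})$ replications on an open set of problems (Theorem 2). Hence no analysis that works by estimating all of these values can reach the optimal rate.

For example, let $q=10$, $d=2$, and $\beta=3$. The baseline exponent is $12$, the worst-case exponent is at least $16/3$, and the exponent for Pareto values is at least $7/3$. The smoothed exponent for the optimality gap is $2$, the same as for estimating a single mean.

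The closest earlier results are as follows. Auer et al. [2016] study Pareto set identification among finitely many alternatives. On continuous domains, Nika et al. [2025] use adaptive discretization under a Gaussian process prior; their dimension-type bound has an exponent that grows with the dimension of the domain. For one objective, Wang et al. [2019] obtain local minimax rates under assumptions on level-set volumes, and Polyak and Tsybakov [1990] exploit the squaring of gradient errors under strong convexity. Smoothed analysis has been applied to the number of Pareto optima of discrete problems [Brunsch and Röglin, 2015] and to classical continuous optimization methods [Cortild and Cartis, 2026]. We know of no earlier result that identifies the exponent $2+D/\beta$.

Several of our tools are borrowed. Sampling only where plausible models disagree is the principle of Cohn et al. [1994]. The margin in Subsection 5.2 is a signed version of second-order strict efficiency [Jiménez, 2002]. Fixing all but one random coefficient to show that near-ties are unlikely is familiar from Beier and Vöcking [2006].

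Sections 2–4 define the problem, the gap, and the assumptions. Section 5 proves the upper bound, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Problem context

We consider the problem

$$\text{minimize}\quad g(x)=(g_1(x),\dots,g_d(x))^\intercal\quad\text{s.t.}\quad x\in\mathcal X=[-1,1]^q,$$

where $g$ is continuous and $d\ge2$. A point $x$ is *efficient* if no $x'\in\mathcal X$ has $g(x')\leqq g(x)$ and $g(x')\ne g(x)$. The efficient set is $\mathcal E(g)$, and the Pareto set is $\mathcal P=g(\mathcal E(g))$. By compactness, each $x\in\mathcal X$ has some $x^*\in\mathcal E(g)$ with $g(x^*)\leqq g(x)$.

A replication at $x$ returns $g(x)+Z(x,\xi)$, using a new independent copy of $\xi$. An *algorithm* chooses simulation points sequentially, possibly at random. It stops after an almost surely finite number $T$ of replications and returns a finite nonempty set $\hat{\mathcal E}\subset\mathcal X$. The returned points need not have been simulated.

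### 2.1 Notation and terminology

Between vectors, $\leqq$ and $<$ hold in every coordinate. The vector of ones is $1_d$, and $|\cdot|$ is the Euclidean norm. For a matrix $A$, $\|A\|$ is the largest Euclidean norm of a row. The Jacobian of $g$ is $\nabla g$, and $\|\nabla^2g\|$ is the largest operator norm of a component Hessian. The upper and lower images of $\mathcal S\subseteq\mathbb R^d$ are $\mathcal S^\uparrow=\mathcal S+[0,\infty)^d$ and $\mathcal S^\downarrow=\mathcal S-[0,\infty)^d$. We write $\mathbb D(\mathcal A,\mathcal B)=\sup_{a\in\mathcal A}\inf_{b\in\mathcal B}\|a-b\|_\infty$.

The Hölder norm $\|g\|_\beta$ is the least number that bounds, for every component, all partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the $(\beta+1-\lceil\beta\rceil)$-Hölder constants of those of the highest order. Thus $\beta=3$ means Lipschitz Hessians. We put $\eta=\min\{\beta-2,1\}$, so that $D=d-1-\eta$.

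Positive constants $c,C$ may change between appearances and depend only on $q,d,\beta$. In bounds that average over the perturbation, they may also depend on its size $\sigma$.

## 3 A pointwise form of the performance indicator

Let $\mathcal X_m$ be any finite feasible set containing $\hat{\mathcal E}$. Under the infinity norm, the indicator of Ondes and Hunter [2025, eq. (3)] is

$$G=\max\Big\{\mathbb D\big(\mathcal P^\uparrow,g(\hat{\mathcal E})^\uparrow\big),\ \mathbb D\big(\mathcal P^\uparrow,\operatorname{cl}(g(\hat{\mathcal E})^{\downarrow c})\cap g(\mathcal X_m)^\uparrow\big)\Big\}.$$

Their second term uses the maximal points of $g(\hat{\mathcal E})$ and the minimal points of $g(\mathcal X_m)$, which generate the same lower and upper images. The $p$-norm version lies between $G$ and $d^{1/p}G$, so our exponents hold for every $p$. Lemma 1 gives the form that we use, and shows that $\mathcal X_m$ plays no role.

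**Lemma 1.** *For $\tau\ge0$, $G\le\tau$ if and only if both of the following hold:*

*(FE) every $x\in\mathcal X$ has some $\hat x\in\hat{\mathcal E}$ with $g(\hat x)\leqq g(x)+\tau1_d$;*

*(FI) no $\hat x\in\hat{\mathcal E}$ and $x\in\mathcal X$ satisfy $g(x)<g(\hat x)-\tau1_d$.*

*Proof.* If $\mathcal B=\mathcal B^\uparrow$ is closed, then $y$ is within $\tau$ of $\mathcal B$ exactly when $y+\tau1_d\in\mathcal B$. Also, $\mathcal P^\uparrow=g(\mathcal X)^\uparrow$. Hence $G\le\tau$ exactly when every $g(x)+\tau1_d$ belongs to $g(\hat{\mathcal E})^\uparrow$, to $\operatorname{cl}(g(\hat{\mathcal E})^{\downarrow c})$, and to $g(\mathcal X_m)^\uparrow$. The first membership is (FE), and it implies the third. The second is (FI), because the interior of $g(\hat{\mathcal E})^\downarrow$ consists of the points strictly below some $g(\hat x)$. □

## 4 Assumptions for analysis

We require assumptions on the objectives, the stochastic error, and the perturbation.

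**Assumption 1.** *For a known $\beta>2$, $g$ belongs to $\mathcal H=\{g:\|g\|_\beta\le2\}$.*

**Assumption 2.** *For all $x$ and $k$, $\mathrm E[Z_k(x,\xi)]=0$ and $\mathrm E[\exp(|Z_k(x,\xi)|/2)]\le2$.*

Standard normal errors satisfy Assumption 2. By Bernstein's inequality [Vershynin, 2018, Section 2.8], the mean $\bar Z_k$ of $n$ errors at a point satisfies

$$\mathrm P\{|\bar Z_k|\ge t\}\le2\exp(-cnt^2),\qquad 0<t\le1.\tag{1}$$

An algorithm is *$(\tau,\alpha)$-valid* if $\mathrm P\{G>\tau\}\le\alpha$ on every problem satisfying Assumptions 1 and 2. The next assumption is used only to evaluate the budget.

**Assumption 3.** *For a deterministic $f$ with $\|f\|_\beta\le1$ and a fixed $\sigma\in(0,1/(6q)]$,*

$$g(x)=f(x)+\Theta x+\kappa|x|^21_d.$$

*Here $\kappa$ and the entries of $\Theta\in\mathbb R^{d\times q}$ are independent and uniform on $[-\sigma,\sigma]$. They are drawn once, independently of the simulation.*

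Assumption 3 implies $\|g\|_\beta\le3/2$. The gap always refers to the perturbed objectives $g$. The *smoothed minimax budget* is

$$b^*(\tau,\alpha)=\inf_{(\tau,\alpha)\text{-valid algorithms}}\ \sup_{f,Z}\ \mathrm E[T],$$

where the expectation includes $(\Theta,\kappa)$.

## 5 An upper bound on the budget

Throughout this section, $\tau,\alpha\in(0,1/2]$. We first give a valid algorithm. We then show that it keeps sampling only at ill-conditioned points or where a certain margin is near zero. Finally, we count those places.

### 5.1 A sequential algorithm

The *cells* of level $j\ge0$ are the closed dyadic subcubes of $\mathcal X$ of side $h_j=2^{-j}$. The *stencil* of a cell is its equispaced product grid with $\lceil\beta\rceil$ points per side. Lemma 2 is a standard interpolation estimate.

**Lemma 2.** *There is $C_0\ge1$ with the following property. Suppose $\|e\|_\beta\le4$ and $\|e(x)\|_\infty\le2h^\beta$ on the stencil of a cell of side $h$. Then at all feasible $x$ within distance $h$ of the cell,*

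$$\|e(x)\|_\infty\le C_0h^\beta,\qquad\|\nabla e(x)\|\le C_0h^{\beta-1},\qquad\|\nabla^2e(x)\|\le C_0h^{\beta-2}.$$

*Proof.* Let $P$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ of $e_k$ at the center of the cell. On the stated set, the derivatives of $e_k-P$ of order $i\le2$ are $O(h^{\beta-i})$. In particular, $P=O(h^\beta)$ on the stencil. A polynomial of this degree that vanishes on the stencil is zero. Rescaling to a unit cell and using equivalence of norms shows that the derivatives of $P$ of order $i\le2$ are also $O(h^{\beta-i})$. □

Let $J$ be the least integer with $4C_0h_J^\beta\le\tau$. Let $n_j=\lceil C_*h_j^{-2\beta}\ln(1/(\tau\alpha))\rceil$, with $C_*$ chosen below.

Given $\mathcal G\subseteq\mathcal H$, call a point a *candidate* if it is efficient for some member of $\mathcal G$. An ordered pair $(x,x')$ of candidates is *undecided* if both of the following hold:

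- (U1) $\tilde g(x')\leqq\tilde g(x)$ for some $\tilde g\in\mathcal G$;
- (U2) $\|e(x')-e(x)\|_\infty>\tau/2$ for some difference $e$ of two members of $\mathcal G$.

Both members of such a pair are called *undecided points*.

**Algorithm 1.** Start with $\mathcal G_{-1}=\mathcal H$ and with all level-0 cells active. For $j=0,\dots,J$:

1. Take $n_j$ new replications at each stencil point $x$ of the active level-$j$ cells. Round each coordinate of the sample mean to the nearest multiple of $h_j^\beta$, and call the result $Y_j(x)$.
2. Let $\mathcal G_j$ consist of those $\tilde g\in\mathcal G_{j-1}$ with $\|\tilde g(x)-Y_j(x)\|_\infty\le h_j^\beta$ at all of these points. If $\mathcal G_j$ is empty, stop and return $\{0\}$.
3. If $j<J$, activate the $2^q$ children of every active level-$j$ cell that contains a point undecided for $\mathcal G_j$.

Finally, choose $\hat g\in\mathcal G_J$. Return a finite $\hat{\mathcal E}\subseteq\mathcal E(\hat g)$ such that every point of $\mathcal E(\hat g)$ is within distance $\tau/(4q)$ of $\hat{\mathcal E}$.

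Rounding makes the data countably valued, so all of these choices are measurable. Because the sets $\mathcal G_j$ decrease, a pair undecided at level $j$ was undecided at every earlier level. By induction, *every point undecided at level $j$ lies in an active level-$j$ cell*.

Regard the sample means as generated in advance at all stencil points of all levels $j\le J$. Let $\Omega_0$ be the event that each has error at most $h_j^\beta/2$ in every coordinate. There are at most $C\tau^{-q/\beta}$ such means. By (1) and a union bound, a large enough $C_*$ gives

$$\mathrm P(\Omega_0^c)\le\alpha\tau^q.\tag{2}$$

On $\Omega_0$, we have $g\in\mathcal G_j$ for every $j$.

**Lemma 3.** *Algorithm 1 is $(\tau,\alpha)$-valid.*

*Proof.* Work on $\Omega_0$. By Lemma 2, members of $\mathcal G_J$ differ by at most $\tau/4$ on active level-$J$ cells. Thus no pair is undecided at level $J$, and any pair of candidates satisfying (U1) violates (U2).

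Suppose (FI) fails at $x\in\hat{\mathcal E}$. Then some $x'\in\mathcal E(g)$ has $g(x')<g(x)-\tau1_d$. The pair $(x,x')$ satisfies (U1), so the failure of (U2) gives $\hat g(x')<\hat g(x)$. This contradicts $x\in\mathcal E(\hat g)$.

For (FE), it suffices to consider $x\in\mathcal E(g)$. Choose $x'\in\mathcal E(\hat g)$ with $\hat g(x')\leqq\hat g(x)$. Again (U1) holds, so $g(x')\leqq g(x)+(\tau/2)1_d$. Each $g_k$ is $2\sqrt q$-Lipschitz, so replacing $x'$ by a nearest returned point costs at most another $\tau/2$. □

### 5.2 The margin at an undecided point

Fix a level $j<J$, and write

$$h=h_j,\qquad\gamma=h^{\beta-1},\qquad\omega(t)=\min\{\gamma t,h^\beta\},\qquad\mu=\gamma^2/\tau+h^\eta.$$

Then $\mu\ge\max\{h,h^{\beta-2}\}$ and $\tau<4C_0h^\beta$.

Let $R_g(x,v)=g(x+v)-g(x)-\nabla g(x)v$. For $A\in\mathbb R^{d\times q}$, define the *margin*

$$M_g(x,A)=\inf_{v\ne0,\ x+v\in\mathcal X}\frac{\max_k\,[Av+R_g(x,v)]_k}{|v|^2}.$$

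It measures how firmly $x$ is efficient after the Jacobian at $x$ has been changed to $A$. A distant tie and a lack of local curvature both make it small. Under Assumption 3, $R_g(x,v)=R_f(x,v)+\kappa|v|^21_d$, and therefore

$$M_g(x,A)=M_f(x,A)+\kappa.\tag{3}$$

Lemma 4 expresses undecidedness in terms of the true objectives.

**Lemma 4.** *On $\Omega_0$, the following hold at level $j$.*

1. *If $(x,x')$ is undecided and $t=|x-x'|$, then $g(x')\leqq g(x)+C\omega(t)1_d$ and $\gamma\le C\mu t$.*
2. *If $x$ is an undecided point, then $\max_k[g_k(z)-g_k(x)]\ge-C\omega(|z-x|)$ for all $z\in\mathcal X$.*
3. *If $x$ is an undecided point, there is a matrix $A_x$ with $\|A_x-\nabla g(x)\|\le C\gamma$ and $M_g(x,A_x)\ge-C\mu$.*

*Proof.* Let $e$ be a difference of two members of $\mathcal G_j$, and let $x$ lie in an active level-$j$ cell. If $|z-x|\le h$, or if $z$ also lies in such a cell, Lemma 2 gives

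$$\|e(z)-e(x)\|_\infty\le2C_0\,\omega(|z-x|).\tag{4}$$

For Part 1, (U1) and (4) give the first claim. By (U2) and (4), $\tau<4C_0\gamma t$. Hence $\gamma=(\gamma^2/\tau)(\tau/\gamma)\le4C_0\mu t$.

For Part 2, choose $\tilde g\in\mathcal G_j$ with $x\in\mathcal E(\tilde g)$, and put $e=\tilde g-g$. Then

$$\max_k[\tilde g_k(z)-\tilde g_k(x)]\ge0\quad\text{for all }z\in\mathcal X.\tag{5}$$

When $|z-x|\le h$, (4) and (5) suffice. Otherwise, we may assume $g(z)<g(x)$, and we choose $z^*\in\mathcal E(g)$ with $g(z^*)\leqq g(z)$. The pair $(x,z^*)$ satisfies (U1). Either it is undecided, so that (4) applies to it, or it violates (U2). In both cases $\|e(z^*)-e(x)\|_\infty\le2C_0h^\beta$. Applying (5) at $z^*$ proves the claim.

For Part 3, take $A_x=\nabla\tilde g(x)$. Lemma 2 gives the first bound. Moreover,

$$A_xv+R_g(x,v)=g(x+v)-g(x)+\nabla e(x)v.\tag{6}$$

For $|v|\le h$, this differs from $\tilde g(x+v)-\tilde g(x)$ by at most $C_0h^{\beta-2}|v|^2$, and we use (5). For $|v|>h$, Part 2 shows that its largest coordinate is at least $-C(h^\beta+\gamma|v|)\ge-2Ch^{\beta-2}|v|^2$. □

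To bound the margin from above, we need a measure of conditioning. Let $x$ lie in the relative interior of a face $\mathcal F$ of $\mathcal X$ of positive dimension, possibly $\mathcal X$ itself. Let $b_1,\dots,b_m$ list the $d$ rows of $A$, followed by the outward unit normals of the facets containing $\mathcal F$. With $\partial\mathcal F$ denoting the relative boundary, define

$$\rho_0(A)=\min_i\operatorname{dist}\big(0,\operatorname{conv}\{b_l:l\ne i\}\big),\qquad\rho(x,A)=\min\{\rho_0(A),\operatorname{dist}(x,\partial\mathcal F)\}.$$

Then $\rho\le1$. On a fixed face, $|\rho(x,A)-\rho(x',A')|\le|x-x'|+\|A-A'\|$.

**Lemma 5.** *There is $C_1$ such that, on $\Omega_0$, every undecided point $x$ that is not a vertex and has $\rho(x,A_x)\ge C_1h$ satisfies*

$$|M_g(x,A_x)|\le C\mu/\rho(x,A_x).$$

*Proof.* Lemma 4 Part 3 gives the lower bound on the margin. For the upper bound, let $(x,x')$ be an undecided pair and $t=|x-x'|>0$. We treat each member in turn.

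At $x$, take $v=x'-x$. By Lemma 4 Part 1, every coordinate of (6) is at most $C\gamma t\le C\mu t^2$.

At $x'$, put $\rho=\rho(x',A_{x'})$ and fix an objective $k$. Separating the origin from $\operatorname{conv}\{b_l:l\ne k\}$ gives a unit vector $v^*$ with $b_l\cdot v^*\le-\rho$ for all $l\ne k$. Let $K\ge1$ bound the constants in Lemma 4 and the Hessian norms on $\mathcal H$. Set

$$\ell=8K\omega(t)/\rho,\qquad z=x'+\ell v^*.$$

Since $\omega(t)\le h^2$ and $\gamma\le h$, a large $C_1$ ensures $K\ell\le\rho/4$ and $2K\gamma\le\rho/4$. The point $z$ is feasible, because $\ell\le\rho$ and $v^*$ points inward at each facet containing $x'$. For every objective $i\ne k$,

$$g_i(z)-g_i(x)\le K\omega(t)-\rho\ell+K\gamma\ell+K\ell^2<-K\omega(t)-K\gamma\ell.$$

On the other hand, $\omega(|z-x|)\le\omega(t)+\gamma\ell$. Lemma 4 Part 2 therefore forces $g_k(z)-g_k(x)\ge-K\omega(t)-K\gamma\ell$. Since $g_k$ is Lipschitz,

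$$g_k(x)-g_k(x')\le C\ell\le C\gamma t/\rho.$$

This holds for every $k$. Using (6) at $x'$ with $v=x-x'$, together with $\gamma\le C\mu t$, gives $M_g(x',A_{x'})\le C\mu/\rho$. □

The margin can drop to $-\infty$ under an arbitrarily small change in $A$. The key to our count is Lemma 6, which shows that its bounded values nevertheless vary slowly.

**Lemma 6.** *Let $\|f\|_\beta\le1$, and let all points below lie in the relative interior of one face $\mathcal F$ of positive dimension.*

1. *If $M_f(x,A)>-\infty$, then $0\in\operatorname{conv}\{b_1,\dots,b_m\}$.*
2. *Suppose $|M_f(x_i,A_i)|\le2$ and $\rho(x_i,A_i)\ge\rho>0$ for $i=1,2$. Suppose also that $|x_1-x_2|+\|A_1-A_2\|\le\zeta\rho$, where $0<\zeta\le1/2$. Then*

$$|M_f(x_1,A_1)-M_f(x_2,A_2)|\le C\zeta^\eta.$$

*Proof.* If the conclusion of Part 1 fails, some $v$ has $b_l\cdot v<0$ for all $l$. Its small positive multiples are feasible steps, and the ratio defining the margin tends to $-\infty$ along them.

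For Part 2, let $B_i$ be the matrix with rows $b_1,\dots,b_m$ formed from $A_i$. By Part 1, the convex hull of these rows contains the origin, so its affine hull is the row space. Each relative boundary point of this polytope is a convex combination of a proper sublist of the rows, and so has norm at least $\rho$. Thus the polytope contains the ball of radius $\rho$ about the origin in the row space. Consequently,

$$\max_l\,(B_iv)_l\ge\rho\operatorname{dist}(v,\ker B_i)\quad\text{for all }v.\tag{7}$$

Fix $a\in(M_f(x_2,A_2),3]$. Choose a feasible step $v$ from $x_2$, of length $t>0$, with

$$A_2v+R_f(x_2,v)\leqq at^21_d.$$

Note that $\|R_f(x_2,v)\|_\infty\le Ct^2$. We construct a feasible step $v'$ from $x_1$ such that

$$|v'-v|\le\zeta t,\qquad A_1v'+R_f(x_2,v)\leqq(a+C\zeta)t^21_d.\tag{8}$$

*Case $t\ge\rho/2$.* Take $v'=(1-\zeta)v$. Then

$$x_1+v'=(1-\zeta)(x_2+v)+\zeta\big(x_2+(x_1-x_2)/\zeta\big).$$

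This is a convex combination of feasible points, because $|x_1-x_2|/\zeta\le\rho$. Also, $\|(A_1-A_2)v\|_\infty\le\zeta\rho t\le2\zeta t^2$. Hence

$$A_1v'\leqq(1-\zeta)\big(at^21_d-R_f(x_2,v)\big)+2\zeta t^21_d,$$

which gives (8).

*Case $t<\rho/2$.* The objective coordinates of $B_2v$ are at most $Ct^2$, and the others are nonpositive by feasibility. Write $v=v_0+v_\perp$, where $v_0$ is the orthogonal projection of $v$ onto $\ker B_2$. By (7), $|v_\perp|\le Ct^2/\rho$. Since $\|B_1v_0\|_\infty\le\zeta\rho t$, (7) also gives $v_0'\in\ker B_1$ with $|v_0'-v_0|\le\zeta t$.

Take $v'=v_0'+v_\perp$. It agrees with $v$ in the coordinates fixed on $\mathcal F$, and $|v'|<\rho$. Hence $x_1+v'$ is feasible. Finally,

$$\|A_1v'-A_2v\|_\infty=\|(A_1-A_2)v_\perp\|_\infty\le C\zeta t^2,$$

which gives (8).

In both cases, use $R_f(x,v)=\int_0^1(1-s)\nabla^2f(x+sv)[v,v]\,ds$. The Hessians are bounded and $\eta$-Hölder, and the points $x_1+sv'$ and $x_2+sv$ are within $C\zeta$ of each other. Thus

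$$\|R_f(x_1,v')-R_f(x_2,v)\|_\infty\le C\zeta^\eta t^2.$$

Combining this with (8) and $t^2/|v'|^2=1+O(\zeta)$ yields $M_f(x_1,A_1)\le a+C\zeta^\eta$. Let $a$ decrease to $M_f(x_2,A_2)$, and then exchange the indices. □

### 5.3 The expected budget

We use the following consequence of the main theorem of Wongkew [1993]. If $\mathcal V\subseteq\mathbb R^n$ is a real algebraic set of codimension at least $r$, then for every ball $\mathcal B$ of radius $R$ and every $\epsilon>0$,

$$\operatorname{vol}\{A\in\mathcal B:\operatorname{dist}(A,\mathcal V)\le\epsilon\}\le C_{\mathcal V}\,\epsilon^rR^{n-r}.\tag{9}$$

Recall also that, for $1\le a\le a'+1$, the $a\times a'$ matrices with linearly dependent rows form an algebraic set of codimension $a'-a+1$.

**Proposition 1.** *Under Assumptions 2 and 3, the number $N_j$ of cells subdivided at level $j<J$ satisfies*

$$\mathrm E[N_j\mathbb I_{\Omega_0}]\le C\mu\,h^{-(d-1)}\ln(2/h).$$

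*Proof.* The faces of dimension at most $d-2$ meet at most $Ch^{-(d-2)}\le C\mu h^{-(d-1)}$ cells. It remains to consider a fixed face $\mathcal F$ of dimension $q'\ge d-1$. Put $r=q'-d+1$.

*Step 1: one cell.* Let $Q$ be a cell meeting $\mathcal F$, let $x_Q$ be the center of $Q\cap\mathcal F$, and put

$$A_Q=\nabla g(x_Q)=\nabla f(x_Q)+\Theta+2\kappa1_dx_Q^\intercal.$$

The map $(\Theta,\kappa)\mapsto(A_Q,\kappa)$ preserves volume. Hence $(A_Q,\kappa)$ has density at most $C$, supported where $\|A_Q\|\le2\sqrt q$ and $|\kappa|\le1$.

Let $W_Q$ be the event that $\Omega_0$ occurs and that $Q$ contains an undecided point $x$ in the relative interior of $\mathcal F$. For such a point, Lemma 4 gives

$$|x-x_Q|+\|A_x-A_Q\|\le Ch.\tag{10}$$

By Lemma 4 Part 3, (3), and Lemma 6 Part 1, the list $b_1,\dots,b_m$ formed from $A_x$ is linearly dependent. Equivalently, the $d\times q'$ block of $A_x$ in the free coordinates has dependent rows. Such matrices form an algebraic set $\mathcal V$ of codimension $r$. Thus $W_Q$ implies that $A_Q$ lies in

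$$\mathcal N=\{A:\|A\|\le2\sqrt q,\ \operatorname{dist}(A,\mathcal V)\le Ch\}.$$

By (9), $\operatorname{vol}\mathcal N\le Ch^r$.

Now fix the value of $A_Q$, and put $\rho_Q=\rho(x_Q,A_Q)$. Suppose first that $\rho_Q\ge C_2\mu$, for a large constant $C_2$. By (10) and $\mu\ge h$, every $x$ as above has $\rho(x,A_x)\ge\rho_Q/2\ge C_1h$. Lemma 5 and (3) give

$$|M_f(x,A_x)+\kappa|\le C\mu/\rho_Q\le1.$$

Any two pairs $(x,A_x)$ that can arise satisfy (10), even if they come from different values of $\kappa$ and different simulation outputs. By Lemma 6 Part 2, their values of $M_f$ differ by at most $C(h/\rho_Q)^\eta\le C\mu/\rho_Q$. So $W_Q$ can occur only when $\kappa$ lies in an interval, determined by $A_Q$, of length at most $C\mu/(\rho_Q+h)$. If instead $\rho_Q<C_2\mu$, the same conclusion holds with the interval $[-1,1]$. By Fubini's theorem,

$$\mathrm P(W_Q)\le C\mu\int_{\mathcal N}\left(\frac1{\operatorname{dist}(x_Q,\partial\mathcal F)}+\frac1{\rho_0(A)+h}\right)dA.\tag{11}$$

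*Step 2: ill-conditioned matrices.* We claim that

$$\operatorname{vol}\{A\in\mathcal N:\rho_0(A)\le\epsilon\}\le Ch^r\epsilon\quad\text{for all }\epsilon\ge h.\tag{12}$$

We may assume $\epsilon\le1/(2\sqrt q)$. Let $\mathcal V'$ be the set of matrices for which the list $b_1,\dots,b_m$ is dependent after some one entry is deleted. Deleting an objective leaves a condition on a $(d-1)\times q'$ block. Deleting a normal leaves a condition on a $d\times(q'+1)$ block. Each has codimension $r+1$, and hence so does $\mathcal V'$.

If $\rho_0(A)\le\epsilon$, some convex combination $p$ that omits an entry has $|p|\le\epsilon$. Let $s$ be its total weight on the objective rows. The normals are orthonormal, so

$$(1-s)/\sqrt q\le\epsilon+2\sqrt q\,s,$$

and therefore $s\ge c$. Subtracting $p/s$ from each row of $A$ gives a member of $\mathcal V'$. Thus $\operatorname{dist}(A,\mathcal V')\le C\epsilon$.

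By (9) for $\mathcal V'$, a maximal $\epsilon$-separated subset of the set in (12) has at most $C\epsilon^{r+1-dq}$ points. The balls of radius $\epsilon$ about these points cover that set. By (9) for $\mathcal V$, each ball meets $\mathcal N$ in volume at most $Ch^r\epsilon^{dq-r}$. Multiplying proves (12).

*Step 3: summation.* Applying (12) at dyadic values of $\epsilon$ gives $\int_{\mathcal N}(\rho_0+h)^{-1}dA\le Ch^r\ln(2/h)$. There are at most $Ch^{-q'}$ cells meeting $\mathcal F$. Grouping them by distance from $\partial\mathcal F$ gives

$$\sum_Q\operatorname{dist}(x_Q,\partial\mathcal F)^{-1}\le Ch^{-q'}\ln(2/h).$$

Summing (11) therefore gives $C\mu h^{r-q'}\ln(2/h)$, and $r-q'=-(d-1)$. □

Multiplying the number of cells by the replications per cell gives the main upper bound.

**Theorem 1.** *Let $d\ge2$, $q\ge1$, $\beta>2$, and $\tau,\alpha\in(0,1/2]$. Algorithm 1 is $(\tau,\alpha)$-valid. Under Assumptions 2 and 3, uniformly in $f$ and $Z$,*

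$$\mathrm E[T]\le C\,\tau^{-2-D/\beta}\,\ln\frac1\tau\,\ln\frac1{\tau\alpha}.$$

*Proof.* Validity is Lemma 3. Put $L=\ln(1/(\tau\alpha))$. We always have $T\le C\tau^{-2-q/\beta}L$, so by (2) the event $\Omega_0^c$ contributes at most $C\tau^{-2}L$. Level 0 costs at most $CL$. By Proposition 1, the remaining levels contribute at most

$$CL\sum_{j<J}h_j^{-2\beta}\Big(\frac{h_j^{2\beta-2}}\tau+h_j^\eta\Big)h_j^{-(d-1)}\ln\frac2{h_j}\ \le\ CL\ln\frac1\tau\,\Big(\tau^{-1}h_J^{-(d+1)}+h_J^{-2\beta-D}\Big).$$

Since $h_J^\beta\ge c\tau$ and $d+1-\beta\le D$, both terms in the last parentheses are $O(\tau^{-2-D/\beta})$. □

Theorem 1 also yields guarantees for individual problems and for a fixed budget.

**Corollary 1.** *Under the conditions of Theorem 1, fix $f$, $Z$, and $\alpha$.*

1. *For almost every $(\Theta,\kappa)$, $\mathrm E[T\mid\Theta,\kappa]=O(\tau^{-2-D/\beta}\ln^4(1/\tau))$ as $\tau=2^{-i}\to0$.*
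2. *For all large $b$, an algorithm using at most $b$ replications achieves $G\le C_\alpha(b^{-1}\ln^2b)^{\beta/(2\beta+D)}$ with probability at least $1-2\alpha$. This probability includes the perturbation.*

*Proof.* For Part 1, Markov's inequality shows that the conditional expectation exceeds $i^2$ times the bound in Theorem 1 with probability at most $i^{-2}$. Apply the Borel–Cantelli lemma. For Part 2, run Algorithm 1 at the stated tolerance, with $C_\alpha$ large enough that $\mathrm E[T]\le\alpha b$. Abort and return $\{0\}$ if it would exceed $b$ replications, which has probability at most $\alpha$. □

## 6 Lower bounds on the budget

In this section, $2\le d\le q$, the errors are independent $N(0,I_d)$ vectors, $\alpha\le1/8$, and $\tau$ is sufficiently small.

### 6.1 The cost of a near-tie

Fix a smooth $\phi:\mathbb R^q\to[0,1]$ with $\phi(0)=1$ that vanishes outside the open unit ball. Put $\lambda=1/(4d^3)$. From now on, let $h=K\tau^{1/\beta}\le1/4$, and for $x_0\in\mathcal X$ let

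$$\psi(x)=8\tau\,\phi\big((x-x_0)/h\big),\qquad g^\pm=g\pm\psi1_d.$$

Choose the constant $K$ so large that $\|\psi\|_\beta\le1/2$ and $\psi$ is $(\lambda/8)$-Lipschitz. Let $T(x_0)$ count the replications in the open ball of radius $h$ about $x_0$. Lemma 7 is the usual change-of-measure argument; compare Kaufmann et al. [2016, Lemma 1].

**Lemma 7.** *Suppose $\mathrm E_g[T]<\infty$. Suppose an event determined by the output has probability at least $1/2$ under $g$ and at most $\alpha$ under one of $g^\pm$. Then $\mathrm E_g[T(x_0)]\ge c\tau^{-2}\ln(1/\alpha)$.*

*Proof.* One replication has Kullback–Leibler divergence at most $32d\tau^2$ inside the ball and zero outside it. By the chain rule and optional stopping, the divergence between the laws of the whole run is at most $32d\tau^2\,\mathrm E_g[T(x_0)]$. By data processing, it is at least $\frac12\ln(1/\alpha)-\ln2\ge\frac16\ln(1/\alpha)$. □

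Write $x=(u,w,z)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R^{q-d}$. For $y\in\mathbb R^{d-1}$, define

$$\Lambda y=\frac1{4d}\Big(y_1,\dots,y_{d-1},-\sum_iy_i\Big)^\intercal.$$

The coordinates of $\Lambda y$ sum to zero, so $\max_k(\Lambda y)_k\ge\|\Lambda y\|_\infty/(d-1)\ge\lambda|y|$. Every $g$ has a unique decomposition

$$g(x)=\Lambda U(x)+S(x)1_d,$$

with $S$ real valued. Call $g$ *layered* if the following hold: $\|g\|_\beta\le3/2$; the map $x\mapsto U(x)-u$ has Euclidean norm and Lipschitz constant at most $1/4$; and $S$ is $(\lambda/8)$-Lipschitz.

Let $g$ be layered, $x\in\mathcal X$, and $y\in[-\frac12,\frac12]^{d-1}$. The map $u\mapsto y+u-U(u,w,z)$ is a contraction of $[-1,1]^{d-1}$ into itself. Hence there is a unique $x^y\in\mathcal X$ with the same $(w,z)$ as $x$ and with $U(x^y)=y$. It satisfies $|x^y-x|\le2|y-U(x)|$. Consequently, each of $\tilde S=S$ and $\tilde S=S^\pm:=S\pm\psi$ satisfies

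$$|\tilde S(x^y)-\tilde S(x)|\le\tfrac\lambda2\,|y-U(x)|.\tag{13}$$

Let $m(y)$ and $m^\pm(y)$ be the minima of $S$ and $S^\pm$ on the *layer* $\{U=y\}$. By (13), these functions are $(\lambda/2)$-Lipschitz on $[-\frac12,\frac12]^{d-1}$.

Call $x_0$ *contested* if $y=U(x_0)\in[-\frac14,\frac14]^{d-1}$ and some $x_1$ in the same layer satisfies

$$|x_1-x_0|\ge h,\qquad\max\{S(x_0),S(x_1)\}\le m(y)+\tau.$$

Lemma 8 shows that every contested point must be sampled heavily. Its proof uses both parts of the optimality gap.

**Lemma 8.** *If a layered $g$ has $N$ contested points at mutual distances at least $2h$, then every $(\tau,\alpha)$-valid algorithm has $\mathrm E_g[T]\ge cN\tau^{-2}\ln(1/\alpha)$.*

*Proof.* Let $x_0$ be contested, and center $\psi$ there. Evaluating at $x_0$ and $x_1$ gives

$$m^-(y)\le m(y)-7\tau,\qquad m^+(y)\le m(y)+\tau.$$

We show that no set has gap at most $\tau$ for both $g^+$ and $g^-$. Suppose one does. By (FE) for $g^+$, it contains an $x$ with $g^+(x)\leqq\Lambda y+(m^+(y)+\tau)1_d$. With $t=|U(x)-y|$, this implies

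$$\lambda t+S^+(x)\le m^+(y)+\tau.$$

Together with (13) and $m^+(y)\le S^+(x^y)$, we obtain $\lambda t\le2\tau$ and $S^+(x^y)\le m^+(y)+\tau$. In particular, $U(x)\in[-\frac12,\frac12]^{d-1}$ for small $\tau$.

By (FI) for $g^-$, $S^-(x)\le m^-(U(x))+\tau$. Hence $S^-(x^y)\le m^-(y)+\tau+\lambda t\le m^-(y)+3\tau$. Adding the two bounds gives the contradiction

$$2m(y)\le2S(x^y)\le m^+(y)+m^-(y)+4\tau\le2m(y)-2\tau.$$

Thus, for one of the two signs, the output has gap above $\tau$ for $g^\pm$ with probability at least $1/2$ under $g$. Since $g^\pm\in\mathcal H$, the same event has probability at most $\alpha$ under $g^\pm$. We may assume $\mathrm E_g[T]<\infty$. Apply Lemma 7 and sum over the $N$ disjoint balls. □

### 6.2 Hard problems

We now apply Lemmas 7 and 8 to polynomial problems of degree at most two and to their perturbations.

**Theorem 2.** *Let $2\le d\le q$, $\beta>2$, and $\alpha\in(0,1/8]$, and let the errors be independent standard normal. There are $f^\circ$ with $\|f^\circ\|_\beta\le1$, an open $\|\cdot\|_\beta$-ball $\mathcal O\subset\mathcal H$ about $f^\circ$, and $\sigma_0>0$ such that the following hold for all sufficiently small $\tau$.*

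1. *For every $(\tau,\alpha)$-valid algorithm and every $g\in\mathcal O$,*
$$\mathrm E_g[T]\ge c\,\tau^{-2-(d-2)/\beta}\ln(1/\alpha).$$
2. *For each fixed $\sigma\in(0,\sigma_0]$, with $c$ and the threshold on $\tau$ depending on $\sigma$,*
$$b^*(\tau,\alpha)\ge c\,\tau^{-2-D/\beta}\ln(1/\alpha).$$
3. *On the unperturbed problem $g(x)=\Lambda u$, every $(\tau,\alpha)$-valid algorithm has*
$$\mathrm E_g[T]\ge c\,\tau^{-2-q/\beta}\ln(1/\alpha).$$
4. *Suppose an algorithm instead returns $\hat{\mathcal P}\subset\mathbb R^d$. Suppose that, for every $g\in\mathcal H$, the sets $\hat{\mathcal P}^\uparrow$ and $\mathcal P^\uparrow$ are within infinity-norm Hausdorff distance $\tau$ with probability at least $1-\alpha$. Then for every $g\in\mathcal O$,*
$$\mathrm E_g[T]\ge c\,\tau^{-2-(d-1)/\beta}\ln(1/\alpha).$$

*Proof.* Define

$$f^\circ(x)=\Lambda u+\varepsilon(u_1w-w^2)1_d,\qquad f^\bullet(x)=\Lambda u+\varepsilon\Big(u_1w+\sum_iz_i\Big)1_d.$$

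Fix $\varepsilon>0$ so small that both have norm at most $1$ and both coefficients of $1_d$ are $(\lambda/16)$-Lipschitz. All problems sufficiently close to either function are layered. For a layered problem, $U$ is $2$-Lipschitz, so points in layers whose labels are $4h$ apart are at least $2h$ apart.

For Part 1, take $\mathcal O$ small enough that every $g\in\mathcal O$ is layered and satisfies

$$|S(x^y)-\varepsilon(y_1w-w^2)|\le\varepsilon/10\quad\text{for all }x\in\mathcal X,\ y\in[-\tfrac14,\tfrac14]^{d-1}.$$

Let $m_R(y)$ and $m_L(y)$ be the minima of $S$ on the parts of the layer where $w\ge\frac12$ and $w\le-\frac12$. They are continuous by (13), and they lie within $\varepsilon/10$ of $\varepsilon(y_1-1)$ and $\varepsilon(-y_1-1)$, respectively. On the rest of the layer, $S\ge-(\frac38+\frac1{10})\varepsilon$. Hence $m=\min\{m_L,m_R\}$.

The difference $m_R-m_L$ changes sign as $y_1$ goes from $-\frac14$ to $\frac14$. So every choice of $(y_2,\dots,y_{d-1})$ gives a layer with two minimizers at distance at least $1$. Letting these coordinates range over a grid of spacing $4h$ gives at least $ch^{-(d-2)}$ separated contested points, and one point when $d=2$. Apply Lemma 8.

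For Part 2, take $\sigma_0$ small enough that all perturbations of $f^\circ$ lie in $\mathcal O$. Part 1 then settles the case $\beta\ge3$.

For $2<\beta<3$, take $f=f^\bullet$. Now $U$ is linear and does not depend on $\kappa$. In the coordinates $(y,w,z)$ with $y=U(x)$, the function $S$ is a quadratic polynomial whose coefficients are within $O(\sigma)$ of those of $\varepsilon(y_1w+\sum_iz_i)$. For small $\sigma_0$, it increases in each $z_i$. Its minimum on a layer therefore has all $z_i=-1$, and there

$$S=\nu w^2+a(y)w+a_0(y),\qquad a(y)=\varepsilon y_1+O(\sigma),\qquad\nu=\varepsilon p_1+\kappa(1+|p|^2).$$

Here $p=\partial u/\partial w$ in the new coordinates. It depends only on $\Theta$, and $|p|\le C\|\Theta\|$. For small $\sigma_0$, the function $a$ takes every value in $[-\varepsilon/8,\varepsilon/8]$ as $y_1$ ranges over $[-\frac14,\frac14]$ with the other coordinates of $y$ fixed.

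With probability at least $c$, the matrix $\Theta$ is small enough that $|\varepsilon p_1|\le\sigma/2$ and $|p|\le1$. Since $\beta>2$, we have $\tau/h^2\le\sigma/2$ for small $\tau$. For such $\Theta$, the inequalities

$$0\le\nu\le\tau/h^2\tag{14}$$

hold for all $\kappa$ in a subinterval of $[-\sigma,\sigma]$ of length at least $\tau/(2h^2)$. Thus (14) has probability at least $c\tau/h^2$.

Suppose (14) holds. Given $w_0\in[-\frac12,\frac12]$ and $(y_2,\dots,y_{d-1})\in[-\frac14,\frac14]^{d-2}$, choose $y_1$ with $a(y)=-2\nu w_0$. On this layer, with all $z_i=-1$,

$$S=m(y)+\nu(w-w_0)^2.$$

The point with $w=w_0$ is contested, with partner at $w=w_0+h$. Letting $(w_0,y_2,\dots,y_{d-1})$ range over a grid of spacing $4h$ gives at least $ch^{-(d-1)}$ separated contested points. Applying Lemma 8 and averaging over the perturbation,

$$\mathrm E[T]\ge c\,\frac\tau{h^2}\,h^{-(d-1)}\tau^{-2}\ln\frac1\alpha\ge c\,\tau^{-2-(d+1-\beta)/\beta}\ln\frac1\alpha.$$

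For Part 3, $U(x)=u$ and $S=0$. Every point with $u\in[-\frac14,\frac14]^{d-1}$ is contested, so Lemma 8 applies with $N\ge ch^{-q}$.

For Part 4, let $x_0$ minimize $S$ on a layer with $y\in[-\frac14,\frac14]^{d-1}$. By (13), every $x\in\mathcal X$ has

$$\max_k[g_k(x)-g_k(x_0)]\ge\lambda|U(x)-y|+S(x)-m(y)\ge0.$$

Hence $g^-(x_0)=g(x_0)-8\tau1_d$ is at distance at least $8\tau$ from $g(\mathcal X)^\uparrow$. No output is therefore accurate for both $g$ and $g^-$. Apply Lemma 7 to the event that the output is accurate for $g$. Summing over a grid of at least $ch^{-(d-1)}$ values of $y$, with spacing $4h$, completes the proof. □

Together, Theorems 1 and 2 determine the exponent.

**Corollary 2.** *For $2\le d\le q$, $\beta>2$, and fixed $\alpha\in(0,1/8]$ and $\sigma\in(0,\sigma_0]$,*

$$\lim_{\tau\to0}\frac{\ln b^*(\tau,\alpha)}{\ln(1/\tau)}=\begin{cases}1+\dfrac{d+1}\beta,&2<\beta\le3,\\[2mm]2+\dfrac{d-2}\beta,&\beta\ge3.\end{cases}$$

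*In this range of parameters, the exponent equals $2$ if and only if $d=2$ and $\beta\ge3$.*

## 7 Concluding remarks

In the baseline rate of Ondes and Hunter, the number of decision variables determines the exponent and the number of objectives has little effect. For smooth, randomly perturbed problems with $2\le d\le q$, these roles are reversed: $q$ leaves the exponent, and each additional objective adds $1/\beta$. Sequential stopping is essential for a valid algorithm to obtain this gain, since a total budget fixed in advance must cover the problem in Theorem 2 Part 3.

Our results have several limits. The bounds differ by a factor of order $\ln^2(1/\tau)$, and the constants can grow rapidly with $q$, $d$, and $1/\sigma$. Algorithm 1 searches over a function class, and we do not give an efficient implementation. Its analysis uses the shared quadratic term through (3); we have not shown that linear perturbations alone suffice. For $2<\beta<3$, the matching lower bound comes from rare perturbations, so the almost-everywhere exponent may be smaller than the exponent in expectation. Finally, the union bound in (2) permits common random numbers across points, whereas our lower bounds concern independent replications.
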